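# An exact regularity criterion for the spatial profile of the periodic stochastic heat equation with nondegenerate Hölder volatility

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the equation $du=(\theta u_{xx}+b(u))\,dt+\sigma(u)\,dW$ on the circle, driven by space-time white noise and observed at one time. The function $b$ is bounded and measurable, and $\sigma$ is Hölder continuous, bounded and bounded away from zero. We prove that the law of the spatial profile on a proper subinterval is absolutely continuous with respect to that of the diffusion $dX=\sigma(X)\,dB/\sqrt{2\theta}$ if and only if $\sigma\in H^1_{\rm loc}(\mathbb R)$. The same condition is necessary and sufficient for the Lamperti transform of the profile to be absolutely continuous with respect to Brownian motion. If it fails near some level, the laws are singular on the paths that cross this level. As applications, we obtain asymptotic normality of a quadratic variation estimator of $\theta$ when $\sigma\in H^1_{\rm loc}$, and a Hölder volatility for which the profile is not a semimartingale.

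**Keywords:** statistics for SPDEs, multiplicative noise, absolute continuity, singularity of measures, occupation density.

**MSC2020:** 60H15, 60G30, 60J55.

## 1. Introduction

Let $u$ solve the stochastic heat equation
$$
du(t,x)=\big(\theta u_{xx}(t,x)+b(u(t,x))\big)\,dt+\sigma(u(t,x))\,dW(t,x),\qquad u(0,\cdot)=u_0,\tag{1.1}
$$
where $W$ is a space-time white noise, and suppose that only the profile $x\mapsto u(T,x)$ is observed.

For constant $\sigma$ and $b=0$, Cialenco and Huang [CH20] write this profile as a Brownian motion plus a smooth process, and deduce asymptotically normal estimators. Hildebrandt and Trabs [HT21] identify the profile of the stationary linear equation as an Itô diffusion and determine the equivalence classes of its laws. For multiplicative noise, Pospíšil and Tribe [PT07] show that the profile has the quadratic variation of the diffusion
$$
dX(x)=\frac{\sigma(X(x))}{\sqrt{2\theta}}\,dB(x).\tag{1.2}
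$$
Foondun, Khoshnevisan and Mahboubi [FKM15] prove, for Lipschitz $\sigma$, that small increments obey (1.2) asymptotically, and point out that the resulting equation is anticipative. For $\sigma(u)=u$, that is, for the KPZ equation, Brownian absolute continuity is proved by Corwin and Hammond [CoH16]; see also [QR11, GK26]. For equations with additive noise, equivalence and singularity with respect to a Gaussian law are studied in [MS05, MRS22, HKN24, CHT25].

We determine exactly for which volatilities the profile may be treated as a sample of (1.2). We work on the circle, with $b$ bounded and $\sigma$ Hölder continuous, bounded and bounded away from zero. Under these assumptions the results are the following.

- If $\sigma\in H^1_{\rm loc}$, in particular if $\sigma$ is Lipschitz, the law of the profile on a proper subinterval is absolutely continuous with respect to that of (1.2).
- If $\sigma$ is not $H^1$ on any neighbourhood of a level $a_0$, the two laws are singular on the paths that cross $a_0$, and such crossings have positive probability. The condition is therefore necessary.
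- For $\sigma\in H^1_{\rm loc}$, the Lamperti transform of the profile is a Brownian motion plus an adapted $H^1$ process. The estimator of [CH20], applied to this transform, is asymptotically normal.
- For a Weierstrass volatility, the profile is not a semimartingale, although it has the quadratic variation of (1.2).

The threshold can be seen in the histogram of the profile. The occupation density of (1.2) is $\sigma^{-2}$ times a local time. We show that, to first order, the occupation density of the profile responds to small oscillations of $\sigma$ like $\sigma^{-\kappa_*}$, for a universal constant $\kappa_*\in(2/\sqrt3,\sqrt2)$. Local time fluctuates like a Brownian motion in the level variable, so it can hide this discrepancy only if $\sigma\in H^1_{\rm loc}$.

For sufficiency, we split the Lamperti transform into Littlewood–Paley pieces and give each piece its own spatial resolution. Each piece produces a drift of KPZ type, which we approximate by a drift that preserves a Gaussian measure exactly. The errors are removed by a change of measure whose cost is controlled by the local $H^1$ norm of $\sigma$.

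Several ingredients come from earlier work. Removing an error by a later Girsanov shift is the method of Mattingly and Suidan [MS05]. Comparison with a nonlinear equation that preserves a Gaussian law is used by Coe, Hairer and Tolomeo [CHT25]. The underlying cancellation is the one that makes Brownian motion invariant for KPZ [FQ15]. Freezing the volatility goes back at least to [PT07, FKM15], and is used for one-point densities with Hölder coefficients in [FP10].

Section 2 states the main theorem. Sections 3 and 4 prove its two directions, and Section 5 contains the applications. The preliminary estimates are proved in the Appendix. We do not prove absolute continuity in the reverse direction, and we do not treat other domains.

## 2. Setup of the problem and preliminary results

Let $W$ be a space-time white noise on $\mathbb T=\mathbb R/\mathbb Z$, relative to a stochastic basis $(\Omega,\mathscr F,\{\mathscr F_t\},\mathbb P)$. The following assumption is in force throughout.

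**(A)** $\theta>0$, $u_0$ is deterministic and continuous, $b$ is bounded and measurable, $0<\inf\sigma\le\sup\sigma<\infty$, and $|\sigma(a)-\sigma(a')|\le C|a-a'|^\gamma$ for some $\gamma\in(0,1]$.

By $u$ we mean any continuous adapted mild solution of (1.1) on $\mathbb T$. Such solutions exist on a suitable basis [GG94]. Uniqueness in law, for which see [Han26], is not used. Put
$$
g=\sigma^2,\qquad \Phi(a)=\int_0^a\frac{dz}{\sigma(z)},\qquad \Psi=\Phi^{-1}.
$$
Fix $T>0$ and an interval $I=[x_-,x_+]$ with $0<|I|<1$. Let $B$ be a standard Brownian motion on $I$ with $B(x_-)=0$, and let $\mathcal N$ be an independent standard normal variable. We compare three laws on $C(I)$:

- $\mathbf P$, the law of $u(T,\cdot)$;
- $\mathbf Q_1$, the law of $\Psi(\mathcal N+B/\sqrt{2\theta})$;
- $\mathbf Q_2$, the law of the solution of (1.2) started at $\mathcal N$, which is unique by the Engelbert–Schmidt theorem [KS91, Section 5.5].

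**Theorem 2.1.** *Under (A), the following are equivalent:*

1. $\sigma\in H^1_{\rm loc}(\mathbb R)$;
2. $\mathbf P\ll\mathbf Q_1$;
3. $\mathbf P\ll\mathbf Q_2$.

An equivalent change of measure removes $b$, and a time change replaces $(\theta,\sigma,T)$ by $(1,\sigma/\sqrt\theta,\theta T)$. The null sets of the three laws are unaffected. **Except in Section 5, we therefore take $b=0$ and $\theta=1$.**

We write $P_t$ and $p_t$ for the periodic heat semigroup and its kernel, $\|\cdot\|$ for a spatial $L^2$ norm, and $\|\cdot\|_q$, $q<\infty$, for the norm of $L^q(\Omega)$. The space $\mathcal C^\alpha$ is the Hölder space for the distance $d=|t-t'|^{1/2}+|x-x'|$. The centred normal density with variance $v$ is $\mathsf n_v$, and
$$
V(\rho)=\int_0^\rho\|p_r\|^2\,dr\asymp\rho^{1/2}\quad(\rho\le T),\qquad \omega(z)=(1+|z|)^{-2}.
$$
It is standard [Wal86] that, on $[T/4,T]\times\mathbb T$,
$$
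\|u(t,x)-u(t',x')\|_q\lesssim d^{1/2}\quad\text{for every }q,\tag{2.1}
$$
so that $u\in\mathcal C^\alpha$ there for every $\alpha<1/2$.

The first lemma freezes the volatility.

**Lemma 2.2.** *Let $T/4\le t_*\le t\le T$ and $0<\tau\le1$.*

*(a) If $t-t_*\le\tau$, $0\le\rho\le\tau$ and $|x-x_*|\le\tau^{1/2}$, then*
$$
\Big\|P_\rho u(t)(x)-P_{\rho+t-t_*}u(t_*)(x)-\sigma(u(t_*,x_*))\int_{t_*}^t\!\!\int p_{\rho+t-s}(x-y)\,W(ds,dy)\Big\|_q\lesssim\tau^{(1+\gamma)/4}.
$$
*(b) For $r,r'\in[\tau/2,2\tau]$,*
$$
\|P_ru(t_*)(x)-P_{r'}u(t_*)(x')\|_q\lesssim\tau^{-1/4}\big(|r-r'|^{1/2}+|x-x'|\big).
$$
*(c) Let $Z(t)=\int_{T/2}^tP_{t-s}\,dW(s)$. Almost surely, $\Phi(u)-Z\in\mathcal C^{1/2+\gamma/8}$ on $[3T/4,T]\times\mathbb T$.*

The next two lemmas allow us to measure $\sigma$ in $L^2$ norms. Their bounds are uniform in $t\in[T/2,T]$, $x\in\mathbb T$ and $a\in\mathbb R$.

**Lemma 2.3.** *Let $M_\rho(x)=P_\rho u(t-\rho)(x)$ for $0\le\rho\le t$.*

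*(a) For $\eta>0$, $\mathbb E\,\omega((M_\rho(x)-a)/\eta)\lesssim\eta+\rho^{1/4}$. In particular, $u(t,x)$ has a uniformly bounded density.*

*(b) For $0<\eta\le1$ and $\tau\le t$,*
$$
\mathbb E\Big|\int_I\big[\mathsf n_{g(a)\eta^2}(M_0(x)-a)-\mathsf n_{g(a)(\eta^2+V(\tau))}(M_\tau(x)-a)\big]dx\Big|\lesssim(\eta^2+\tau^{1/2})^{\gamma/4}.
$$

Define the normalized local oscillation
$$
\Xi_\varepsilon(t,x)=1+\varepsilon^{-1/4}\Big(\int_{\mathbb R}\frac{|u(t,x+\varepsilon^{1/2}z)-u(t,x)|^4}{(1+|z|)^{6}}\,dz\Big)^{1/4}.
$$

**Lemma 2.4.** *Let $0<\varepsilon\le\eta^4\le1$, and let $F\ge0$ satisfy $F(a+z)\le(1+|z|/\eta)F(a)$ for all $a,z$. Then, for every $q$,*
$$
\mathbb E\big[F(u(t,x))^2\,\Xi_\varepsilon(t,x)^q\big]\le C_q\|F\|^2 .
$$

The constant here does not depend on $\eta$. This is what allows us to reach the endpoint $H^1$.

## 3. Volatility in $H^1$: absolute continuity

Let $\mu$ be the invariant law of $dw=(w_{xx}-w)\,dt+dW$ on $\mathbb T$. It is the Gaussian measure with formal density $\exp(-\|w\|^2-\|w_x\|^2)$.

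**Theorem 3.1.** *Assume (A) and $\sigma\in H^1_{\rm loc}(\mathbb R)$. Then the law of $\Phi(u(T,\cdot))$ on $C(\mathbb T)$ is absolutely continuous with respect to $\mu$. Moreover, $\mathbf P\ll\mathbf Q_1\ll\mathbf Q_2$.*

It suffices to work on $\Omega_L=\{\sup_{[0,T]\times\mathbb T}|u|<L\}$ for a fixed $L$. Choose $\widetilde\Phi\in H^2(\mathbb R)$ equal to $\Phi$ on $[-L,L]$, and let $\widetilde\Phi=\sum_{j\ge0}\varphi_j$ be its Littlewood–Paley decomposition. The numbers $\alpha_j=4^j\|\varphi_j\|$ are square summable. Define $F_j\ge0$ by
$$
F_j(a)^2=16^j\int\varphi_j(a+z)^2\,2^j\omega(2^jz)\,dz .
$$
Then
$$
\begin{gathered}
\|F_j\|\lesssim\alpha_j,\qquad \sup F_j\lesssim2^{j/2},\qquad F_j(a+z)\le(1+2^j|z|)F_j(a),\\
|\varphi_j^{(i)}|\lesssim2^{j(i-2)}F_j\qquad(0\le i\le 3).
\end{gathered}\tag{3.1}
$$
The last bound follows from the Cauchy–Schwarz inequality, because $\varphi_j$ is reproduced by a Schwartz kernel of width $2^{-j}$.

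Put $r_k=16^{-k}T/2$ and $t_k=T-r_k$. To each pair $0\le j\le k$ attach the scales
$$
\varrho=2^{-\gamma(k-j)/4},\qquad \varepsilon_1=16^{-k}\varrho,\qquad \varepsilon_2=4^{-j-k},
$$
so that $\varepsilon_1\le16^{-k}\le\varepsilon_2\le16^{-j}$. We suppress their dependence on $(j,k)$.

Fix a smooth even $\chi$ with values in $[0,1]$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Let $\Pi_i$ be the Fourier multiplier $\chi(\varepsilon_i^{1/2}\xi)$ on $\mathbb T$, let $\pi_i$ be its kernel, and put $c_i=\frac12\|\pi_i\|^2\lesssim\varepsilon_i^{-1/2}$. For $t\in[t_k,t_{k+1})$ define
$$
U=\Pi_1u,\qquad N^{jk}=-\varphi_j''(U)\Big(U_x^2-\tfrac12\,\pi_1^2*g(u)\Big),\qquad N(t)=\sum_{j\le k}\Pi_1N^{jk}(t).
$$
The symbol $\preceq$ denotes an inequality up to an almost surely finite random constant independent of $j,k,t,x$. Since $u\in\mathcal C^{11/24}$,
$$
\|N(t)\|_\infty\preceq\sum_{j\le k}2^{j/2}\varepsilon_1^{-13/24}\lesssim(T-t)^{-2/3}.\tag{3.2}
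$$

We first establish a representation of the profile.

**Proposition 3.2.** *There is an adapted process $h_1$ with $\mathbb E\int_{t_0}^T\|h_1\|^2dt<\infty$ such that*
$$
\widetilde\Phi(u(T))=\int_{t_0}^TP_{T-t}\big[(\widetilde\Phi'\sigma)(u)\,dW\big]+\int_{t_0}^TP_{T-t}\,(N+h_1)\,dt .
$$

*Proof.* On $[t_k,t_{k+1}]$, Itô's formula gives
$$
d\varphi_j(U)=\big(\partial_x^2[\varphi_j(U)]+N^{jk}\big)\,dt+\varphi_j'(U)\,\Pi_1(\sigma(u)\,dW).
$$
Let $\Phi_k=\sum_{j\le k}\varphi_j$ and $\mathsf S_k=P_{r_k}\Phi_{k-1}(u(t_k))$. Then $\mathsf S_0=0$ and $\mathsf S_k\to\widetilde\Phi(u(T))$. Applying $P_{T-t}\Pi_1$ to the last display and summing over $j\le k$, we get
$$
\mathsf S_{k+1}-\mathsf S_k=\int_{t_k}^{t_{k+1}}P_{T-t}\big[(\widetilde\Phi'\sigma)(u)\,dW+N\,dt\big]+P_{r_{k+1}/2}R_k .\tag{3.3}
$$
Here, with $\widehat P_t=P_{T-t-r_{k+1}/2}$,
$$
\begin{aligned}
R_k&=\widehat P_{t_k}\varphi_k(u(t_k))+\int_{t_k}^{t_{k+1}}\widehat P_t\big[((\Phi_k'-\widetilde\Phi')\sigma)(u)\,dW\big]+\sum_{j\le k}R_{jk},\\
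R_{jk}&=\Big[\widehat P_t\big(\varphi_j(u)-\Pi_1\varphi_j(U)\big)\Big]_{t_k}^{t_{k+1}}+\int_{t_k}^{t_{k+1}}\widehat P_t\Big[\Pi_1\big(\varphi_j'(U)\Pi_1(\sigma(u)dW)\big)-(\varphi_j'\sigma)(u)\,dW\Big].
\end{aligned}
$$

We estimate these terms in $L^2(\Omega\times\mathbb T)$. The time parameter of $\widehat P_t$ is comparable to $16^{-k}$. Hence its Hilbert–Schmidt norm and its norm from $L^1$ to $L^2$ are $O(2^k)$. By Lemma 2.3(a), the first two terms of $R_k$ are bounded by constant multiples of $4^{-k}\alpha_k$ and $2^{-k}\sum_{j>k}2^{-j}\alpha_j$.

In $R_{jk}$, first replace $\varphi_j(u)$ and $(\varphi_j'\sigma)(u)\,dW$ by their images under $\Pi_1^2$. The operator $\widehat P_t(1-\Pi_1^2)$ has norm $O(e^{-c/\varrho})$ and Hilbert–Schmidt norm $O(2^ke^{-c/\varrho})$. The error is therefore at most
$$
Ce^{-c/\varrho}(4^{-j}+2^{-k-j})\alpha_j\lesssim4^{-k}\varrho^{1/4}\alpha_j .
$$
Two commutators remain. Taylor expansion around $u(t,x)$, together with (3.1), gives
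$$
\begin{gathered}
|\Pi_1\varphi_j(u)-\varphi_j(U)|\lesssim\varepsilon_1^{1/2}F_j(u)\,\Xi_{\varepsilon_1}^3,\\
\int|\pi_1(x-y)|\,\big|\varphi_j'(U(t,x))-\varphi_j'(u(t,y))\big|^2dy\lesssim\varepsilon_1^{1/2}F_j(u)^2\,\Xi_{\varepsilon_1}^4,
\end{gathered}
$$
with the right sides evaluated at $(t,x)$. By Lemma 2.4, the first commutator contributes $O(\varepsilon_1^{1/2}\alpha_j)$. By the same lemma, Itô's isometry and the $L^1\to L^2$ bound, the second contributes $O(2^{-k}\varepsilon_1^{1/4}\alpha_j)$. Both are $O(4^{-k}\varrho^{1/4}\alpha_j)$.

Altogether,
$$
4^k\big(\mathbb E\|R_k\|^2\big)^{1/2}\lesssim\sum_j2^{-\gamma|k-j|/16}\alpha_j,
$$
and Young's inequality gives $\sum_k16^k\,\mathbb E\|R_k\|^2<\infty$. Set
$$
h_1(t)=\frac4{r_{k+1}}P_{r_{k+1}/2-(T-t)}R_k\qquad\text{when } T-t\in[r_{k+1}/4,\,r_{k+1}/2],
$$
and $h_1=0$ otherwise. This process is adapted, because $R_k$ is $\mathscr F_{t_{k+1}}$-measurable. It is square integrable, and $\int P_{T-t}h_1\,dt=\sum_kP_{r_{k+1}/2}R_k$. Summing (3.3) finishes the proof. $\square$

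The drift $N$ is in general too large for Girsanov's theorem. We approximate it by a drift that preserves $\mu$.

Let $E_k$ be the finite-dimensional space spanned by the Fourier modes on which some $\Pi_i$, with $j\le k$, does not vanish. Let $(e_n)$ be its real Fourier basis. Given an antisymmetric bilinear form $A(w)$ on $E_k$, smooth in $w\in E_k$, define a vector field $G$ by
$$
\langle G(w),\phi\rangle=A(w)[\phi,2(w-w_{xx})]-\sum_n\partial_{e_n}A(w)[\phi,e_n].\tag{3.4}
$$
If $\mathsf m$ is the density of the marginal of $\mu$ on $E_k$, this reads $\mathsf mG_l=-\sum_n\partial_n(\mathsf mA_{ln})$. Antisymmetry gives
$$
\operatorname{div}(\mathsf mG)=0.\tag{3.5}
$$
We extend $G$ to $L^2(\mathbb T)$ by composing it with the projection onto $E_k$.

Let $\Lambda^\circ=-(\varphi_j''g)\circ\Psi$, and let $\Lambda$ be its convolution with a smooth compactly supported mollifier of width $\varepsilon_2^{1/4}$. Put
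$$
\lambda=\Lambda(\Pi_2w),\quad\lambda'=\Lambda'(\Pi_2w),\quad D_i=\Pi_iw_x,\quad D=|D_1|+|D_2|,\quad\mathcal J=\partial_x^{-1}(\Pi_1-\Pi_2).
$$
The operator $\mathcal J$ is antisymmetric, and its kernel has $L^1$ norm $O(\varepsilon_2^{1/2})$. With $m_{11}=m_{22}=-\frac13$ and $m_{12}=m_{21}=-\frac16$, define
$$
A^{jk}(w)[\phi,\psi]=\sum_{i,l=1}^2m_{il}\int_{\mathbb T}\lambda D_i\,\big(\Pi_l\phi\;\mathcal J\psi-\Pi_l\psi\;\mathcal J\phi\big)\,dx .
$$
Let $G^{jk}$ be the field (3.4) of this form.

**Lemma 3.3.** *For $w\in C(\mathbb T)$,*
$$
\begin{aligned}
\big\|G^{jk}(w)-\Pi_1[\lambda(D_1^2-c_1)]\big\|\lesssim{}&\big\|\lambda\,(D_2^2+\varepsilon_2^{-1/2}+\|w\|_\infty D)\big\|\\
&+\big\|\lambda'\big(D+\varepsilon_2^{1/2}|D_2|(D^2+\varepsilon_1^{-1/2})\big)\big\| .
\end{aligned}
$$

*Proof.* Let $Q=\sum m_{il}D_iD_l$. Since $\mathcal Jw_{xx}=D_1-D_2$, integration by parts gives
$$
\begin{aligned}
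A^{jk}[\phi,-2w_{xx}]&=-2\sum m_{il}\int\lambda D_i(D_1-D_2)\Pi_l\phi-\int\lambda Q\,(\Pi_1-\Pi_2)\phi-\int\lambda_xQ\,\mathcal J\phi\\
&=\big\langle\Pi_1(\lambda D_1^2)-\Pi_2(\lambda D_2^2)+\mathcal J(\lambda_xQ),\,\phi\big\rangle .
\end{aligned}
$$
The term $A^{jk}[\phi,2w]$ is at most $C\|w\|_\infty\|\lambda D\|\,\|\phi\|$.

Now consider the sum in (3.4). By parity,
$$
\sum_n(\Pi_ie_n')(\Pi_le_n)=\sum_n(\Pi_2e_n)(\mathcal Je_n)=0 .
$$
The two other sums that occur are constant in $x$:
$$
\sum_n(\Pi_ie_n')(\mathcal Je_n)=-\operatorname{tr}\Pi_i(\Pi_1-\Pi_2),\qquad\sum_n(\Pi_2e_n)(\Pi_le_n)=O(\varepsilon_2^{-1/2}).
$$
Differentiating $\lambda$ therefore contributes a vector of norm $O(\|\lambda'D\|)$. Differentiating $D_i$ contributes
$$
\sum m_{il}\operatorname{tr}\big(\Pi_i(\Pi_1-\Pi_2)\big)\,\Pi_l\lambda=-(c_1-c_2)\Pi_1\lambda+O(\varepsilon_1^{-1/2})\,\mathcal J\lambda_x .
$$
Since $\lambda_x=\lambda'D_2$, the bound follows. $\square$

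*Proof of Theorem 3.1.*

**Step 1: the reference equation.** Multiply $\sum_{j\le k}A^{jk}$ by a function in $C_c^\infty(E_k)$ equal to $1$ on the ball of radius $k+1$. For $t\in[t_k,t_{k+1})$, let $G_t$ be the field (3.4) of the resulting form. It is bounded and Lipschitz, and it equals $\sum_{j\le k}G^{jk}(w)$ when $\|w\|\le k$.

Enlarge the space by an independent $w_0$ with law $\mu$, and consider on $[t_0,T)$ the equation
$$
dw=\big(w_{xx}-w+G_t(w)+h\big)\,dt+dW,\qquad w(t_0)=w_0.\tag{3.6}
$$
If $h=0$, then $w(t)$ has law $\mu$ for every $t<T$. Indeed, on $[t_k,t_{k+1}]$ the $E_k$ component is a finite-dimensional diffusion with smooth Lipschitz drift, for which $\mathsf m$ is invariant by (3.5). The other modes are independent Ornstein–Uhlenbeck processes.

**Step 2: a solution that ends at the profile.** Put $w=Z+y_0+y_1+y_2$, where
$$
y_0(t)=\frac{T-t}{r_0}P_{t-t_0}w_0,\qquad y_1(t)=\int_{t_0}^tP_{t-s}N\,ds,\qquad y_2(t)=\int_{t_0}^tP_{t-s}h_1\,ds .
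$$
This process solves (3.6) with the adapted drift
$$
h=w-r_0^{-1}P_{t-t_0}w_0+h_1+N-G_t(w).
$$
By Proposition 3.2 and locality of stochastic integrals, $w(T)=\Phi(u(T))$ on $\Omega_L$.

On $[t_1,T]\times\mathbb T$ the function $y_0$ is smooth, and (3.2) gives $y_1\in\mathcal C^{2/3}$. Since $h_1$ is square integrable, the Cauchy–Schwarz inequality gives $y_2\in\mathcal C^{1/2}$, and the energy estimate gives $\sup_t\|\partial_xy_2\|<\infty$. Together with Lemma 2.2(c), this shows that, on $\Omega_L$,
$$
w-\Phi(u)-y_2\in\mathcal C^{1/2+\gamma/8},\qquad w-\Phi(u)\in\mathcal C^{1/2},\qquad|w-\Phi(u)|\preceq(T-t)^{1/4}.\tag{3.7}
$$

**Step 3: $h$ is square integrable on $\Omega_L$.** Only $N-G_t(w)$ needs attention. Let $k\ge1$ and $t\in[t_k,t_{k+1})$, and write $F=F_j(u)$ and $\Xi=\Xi_{\varepsilon_1}+\Xi_{\varepsilon_2}$. By (3.7),
$$
|D_i|\preceq\varepsilon_i^{-1/4}\Xi,\qquad|\Pi_2w-\Phi(u)|\preceq\varepsilon_2^{1/4}\Xi .
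$$
By (3.1) and (A),
$$
|\Lambda^\circ(\Phi(a)+z)-\Lambda^\circ(\Phi(a))|\lesssim F_j(a)(1+2^j|z|)(2^j|z|+|z|^\gamma).
$$
Both $2^j\varepsilon_2^{1/4}$ and $\varepsilon_2^{\gamma/4}$ are at most $\varrho$. Hence
$$
|\lambda+(\varphi_j''g)(u)|+\varepsilon_2^{1/4}|\lambda'|\preceq\varrho F\Xi^2,\qquad|\lambda|\preceq F\Xi^2.\tag{3.8}
$$
Each of $\varepsilon_2^{-1/2}$, $\varepsilon_1^{-1/4}$ and $\varrho\varepsilon_1^{-1/2}$ is at most $4^k\varrho^{1/2}$. The right side in Lemma 3.3 is therefore $\preceq4^k\varrho^{1/2}\|F\Xi^5\|$.

Next we compare $\lambda(D_1^2-c_1)$ with $N^{jk}$. Let $Y=\Pi_1\partial_xy_2$, so that $|Y|\preceq\varepsilon_1^{-1/4}$ and $\|Y\|\preceq1$. Use (3.7), the first order Taylor expansion of $\Phi$, the Hölder continuity of $u$, and the inequality $\varepsilon_1^{\gamma/16}\le\varrho$. They give
$$
|U_x-\sigma(u)(D_1-Y)|\preceq\varrho\varepsilon_1^{-1/4},\qquad\big|\tfrac12\pi_1^2*g(u)-c_1g(u)\big|\preceq\varrho\varepsilon_1^{-1/2}.
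$$
Also $|\varphi_j''(U)-\varphi_j''(u)|\lesssim\varrho F\Xi^2$. With (3.8), we obtain
$$
|N^{jk}-\lambda(D_1^2-c_1)|\preceq4^k\varrho^{1/2}F\Xi^4+F|Y|\,(|D_1|+|Y|).
$$
Since $w\in\mathcal C^{11/24}$, the last term has $L^2$ norm $\preceq2^{j/2}\varepsilon_1^{-13/48}$. The sum of these bounds over $j\le k$ is $O(2^{19k/12})$.

The cutoff of Step 1 is inactive for all large $k$. For such $k$,
$$
4^{-k}\|N(t)-G_t(w(t))\|\preceq2^{-5k/12}+\sum_{j\le k}2^{-\gamma(k-j)/8}\|F_j(u)\,\Xi^5\| .
$$
By Lemma 2.4, the right side has $L^2(\Omega)$ norm at most a constant times
$$
2^{-5k/12}+\sum_{j\le k}2^{-\gamma(k-j)/8}\alpha_j,
$$
which is square summable in $k$. Since $t_{k+1}-t_k\asymp16^{-k}$, it follows that $\int_{t_0}^T\|h\|^2dt<\infty$ almost surely on $\Omega_L$.

**Step 4: change of measure.** Switch $h$ off when $\int_{t_0}^t\|h\|^2$ reaches $n$, and let $w^n$ be the corresponding solution of (3.6). By Girsanov's theorem and Step 1, $w^n(t)$ has law $\mu$ under a measure $\mathbb P^n$ with $\mathbb E^n(d\mathbb P/d\mathbb P^n)^2\le e^n$. Thus $\mathbb P(w^n(t)\in O)\le e^{n/2}\mu(O)^{1/2}$.

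Let $O\subset L^2(\mathbb T)$ be open and let $t\uparrow T$. Fatou's lemma gives
$$
\mathbb P\Big(\Omega_L,\ \int_{t_0}^T\|h\|^2dt<n,\ \Phi(u(T))\in O\Big)\le e^{n/2}\mu(O)^{1/2}.
$$
Outer regularity of $\mu$, followed by $n\to\infty$ and $L\to\infty$, proves the first assertion.

**Step 5: restriction to $I$.** The measure $\mu$ is equivalent to a Brownian bridge with variance parameter $1/2$ and a Lebesgue distributed base point. Since $|I|<1$, its restriction to $I$ is equivalent to the law of $\mathcal N+B/\sqrt2$. Hence $\mathbf P\ll\mathbf Q_1$.

Finally, $\Psi\in H^2_{\rm loc}$. By the Itô–Tanaka formula, $X=\Psi(\mathcal N+B/\sqrt2)$ satisfies
$$
dX=\sigma(X)\big(dB/\sqrt2+\tfrac14\sigma'(X)\,dx\big).
$$
Its occupation density is bounded and compactly supported, so $\int_I\sigma'(X)^2dx<\infty$ almost surely. Girsanov's theorem with stopping, and weak uniqueness for (1.2), give $\mathbf Q_1\ll\mathbf Q_2$. $\square$

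## 4. Volatility outside $H^1$: singularity

**Theorem 4.1.** *Assume (A), and suppose that $\sigma$ is not $H^1$ on any neighbourhood of $a_0$. Let*
$$
\mathsf C=\{f\in C(I):\min f<a_0<\max f\}.
$$
*Then $\mathbf P(\mathsf C)>0$, and the restriction of $\mathbf P$ to $\mathsf C$ is singular with respect to both $\mathbf Q_1$ and $\mathbf Q_2$.*

Let $\vartheta$ be an even Schwartz function whose Fourier transform is nonnegative and supported in $\{1/2\le|\xi|\le2\}$, with $\sum_{k\in\mathbb Z}\widehat\vartheta(2^{-k}\xi)^2=1$ for $\xi\neq0$. For $k\ge1$ and a path $f$, put
$$
\vartheta_k=2^k\vartheta(2^k\cdot),\qquad\beta_k=\vartheta_k*g,\qquad\ell_k(a)=\int_I\mathsf n_{g(a)4^{-k}}(f(x)-a)\,dx .
$$
Let $J$ be a compact interval and $c=(c_k)$ a finite nonzero sequence in $L^2(J)$. Our test statistic is
$$
S_\kappa(c)=\sum_k\int_Jc_k(a)\Big[\int_I\vartheta_k(f(x)-a)\,dx+\frac{\kappa\,\beta_k(a)}{2g(a)}\,\ell_k(a)\Big]da .
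$$
It checks whether the occupation density of $f$ oscillates like $\sigma^{-\kappa}$. The exponent of the heat equation will be
$$
\kappa_*=2\int\frac{\mathsf n_1(z)}{\Gamma(z)}\,dz,\qquad\Gamma(z)=\sqrt{\pi/2}\;\mathbb E|z+\sqrt2\,\mathcal N| .
$$
We have $\Gamma(z)>\sqrt2$ for $z\ne0$, and $\int\Gamma\,\mathsf n_1=\sqrt3$. With Jensen's inequality this gives
$$
2/\sqrt3<\kappa_*<\sqrt2 .\tag{4.1}
$$

**Proposition 4.2.** *Assume (A). Let $s\in[\gamma/2,1]$, and suppose that $g$ is $H^s$ on a neighbourhood of $J$. Put $\delta=\gamma^2/25$ and*
$$
|c|_*=\Big(\sum_k4^{-k}\|c_k\|^2\Big)^{1/2}+\sum_k2^{-k(s+\delta)}\|c_k\| .
$$
*The family $S_\kappa(c)/|c|_*$, indexed by $c$, is tight under $\mathbf Q_1$ for $\kappa=1$, under $\mathbf Q_2$ for $\kappa=2$, and under $\mathbf P$ for $\kappa=\kappa_*$.*

Write $\Delta_ag(z)=g(a+z)-g(a)$. The hypothesis on $g$ is used only through
$$
\|g(\cdot+z)-g\|_{L^2(J^+)}\lesssim|z|^s,\tag{4.2}
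$$
where $J^+$ is a slightly larger interval.

Any bounded set of indices $k$ contributes $O(|c|_*)$ to $S_\kappa(c)$, so we may take $k$ large. Put
$$
\eta=2^{-k},\qquad\nu=\gamma/5,\qquad\iota=\gamma^2/200,
$$
and call a quantity *negligible* if it is $O(\eta^m)$ for every $m$. Let $M_\rho$ be as in Lemma 2.3 with $t=T$. With $\bar p$ the heat kernel on the line, set
$$
v(\rho,y)=\int_0^\infty\!\!\int_{\mathbb R}\big(\bar p_r(z-y)-\bar p_{r+\rho}(z)\big)^2dz\,dr .
$$
The proof under $\mathbf P$ rests on the following law of large numbers, in which $\ell_k$ is computed from $f=u(T,\cdot)$.

**Lemma 4.3.** *In the setting of Proposition 4.2, let $(K_a)_{a\in J}$ be a measurable family of deterministic functions such that*
$$
|K_a^{(i)}(z)|\le C_m\eta^{-1-i}(1+|z|/\eta)^{-m}\qquad\text{for } i\le2\text{ and all }m.
$$
*If $0<\rho\le\eta^{4-\iota}$ and $|y|\le\eta^{2-\iota}$, then*
$$
\begin{aligned}
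\mathbb E\Big|\int_Jc_k(a)\Big\{&\int_IK_a(M_\rho(x)-a)\big[g(u(T-\rho,x+y))-g(a)\big]dx\\
&-\ell_k(a)\int\big(K_a*\mathsf n_{g(a)v(\rho,y)}\big)(z)\,\Delta_ag(z)\,dz\Big\}da\Big|\lesssim\eta^{s+\delta}\|c_k\| .
\end{aligned}
$$

*Proof.* Let $\eta'=\eta^{1+\nu/2}$. For a large constant $C$, define
$$
e(a)=\frac1\eta\int_{|z|\le C\eta^{1-2\iota}}|\Delta_ag|\,dz,\qquad \tilde e(a)=\frac1{\eta'}\int_{|z|\le2\eta'}|\Delta_ag|\,dz .
$$
By (4.2), their $L^2(J^+)$ norms are $O(\eta^{s-4\iota})$ and $O(\eta^{s+s\nu/2})$, respectively.

**Step 1: Gaussian replacement.** Let $\tau_1=\eta^{4-4\nu}$, $\tau_2=\eta^{4-8\nu}$ and $R=\eta^{2-5\nu}$. Fix $x$, and write
$$
X=M_\rho(x),\qquad X'=u(T-\rho,x+y),\qquad \bar M=M_{\tau_2}(x).
$$
With the space integrals restricted to $|z-x|\le R$, define
$$
\begin{gathered}
\zeta_0=\int_{T-\tau_2}^{T-\tau_1}\!\!\int\bar p_{T-t}(x-z)\,W(dt,dz),\qquad
\zeta=\int_{T-\tau_1}^{T-\rho}\!\!\int\bar p_{T-t}(x-z)\,W(dt,dz),\\
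\zeta'=\int_{T-\tau_1}^{T-\rho}\!\!\int\bar p_{T-\rho-t}(x+y-z)\,W(dt,dz).
\end{gathered}
$$
The restriction in space, and the use of $\bar p$ instead of $p$, cause negligible errors. Apply Lemma 2.2(a) at the times $T-\tau_1$ and $T-\tau_2$, and Lemma 2.2(b) at $T-\tau_1$. Since $(1-2\nu)(1+\gamma)\ge1+\nu$, we obtain
$$
\|X-\bar M-\sigma(\bar M)(\zeta_0+\zeta)\|_q+\|X'-\bar M-\sigma(\bar M)(\zeta_0+\zeta')\|_q\lesssim\eta^{1+\nu-\iota}.
$$
Outside an event of negligible probability, these two errors are at most $\eta^{1+\nu-2\iota}$, and
$$
\begin{gathered}
|X-\bar M|+|\zeta_0|\le\eta^{1-2\nu-\iota},\qquad|\zeta|+|\zeta'|\le\eta^{1-\nu-\iota},\\
|X-X'|+|\zeta-\zeta'|\le\eta^{1-2\iota}.
\end{gathered}\tag{4.3}
$$

Put $Y_a=\bar M+\sigma(a)(\zeta_0+\zeta)$ and $Y_a'=\bar M+\sigma(a)(\zeta_0+\zeta')$. Given $\mathscr F_{T-\tau_2}$, these are Gaussian with mean $\bar M$ and variance comparable to $\tau_2^{1/2}$. By Lemma 2.3(a), the variables $Y_a$, $Y_a'$ and $X'$ have uniformly bounded densities.

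If both $X$ and $Y_a$ are farther than $\eta^{1-\iota}$ from $a$, then $K_a(X-a)$ and $K_a(Y_a-a)$ are negligible. Otherwise (4.3) gives $|\bar M-a|\lesssim\eta^{1-2\nu-\iota}$, and hence
$$
|X-Y_a|+|X'-Y_a'|\le\eta',\qquad X,X',Y_a,Y_a'\in[a-2\eta^{1-2\iota},\,a+2\eta^{1-2\iota}].\tag{4.4}
$$
In this case, averaging over a third point gives $|g(X')-g(Y_a')|\le\tilde e(X')+\tilde e(Y_a')$. The density bounds now yield, up to negligible terms,
$$
\begin{aligned}
\mathbb E\big|K_a(X-a)[g(X')-g(a)]&-K_a(Y_a-a)[g(Y_a')-g(a)]\big|\\
&\lesssim\eta^{\nu/2}e(a)+\frac1\eta\int_{|z|\le2\eta^{1-2\iota}}\tilde e(a+z)\,dz .
\end{aligned}
$$
The $L^2(J)$ norm of the right side is $O(\eta^{s+\nu/2-4\iota}+\eta^{s+\gamma\nu/4-2\iota})=O(\eta^{s+\delta})$.

**Step 2: fluctuations.** It remains to study $\int_IH(x)\,dx$, where
$$
H(x)=\int_Jc_k(a)K_a(Y_a-a)[g(Y_a')-g(a)]\,da .
$$
By (4.4), the levels $a$ that contribute non-negligibly lie within $2\eta^{1-2\iota}$ of $X$. For those levels the bracket is $O(\eta^{\gamma(1-2\iota)})$. The Cauchy–Schwarz inequality in $a$ and the density bound for $Y_a$ give $\|H(x)\|_2\lesssim\eta^{\gamma-3\iota}\|c_k\|$.

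Given $\mathscr F_{T-\tau_2}$, the values of $H$ at points more than $2R$ apart are independent. Therefore $\int_IH$ differs from its conditional mean, in $L^2(\Omega)$, by at most
$$
CR^{1/2}\eta^{\gamma-3\iota}\|c_k\|=C\eta^{1+\gamma/2-3\iota}\|c_k\|\lesssim\eta^{s+\delta}\|c_k\|.
$$

**Step 3: the conditional mean.** The variable $\zeta_0$ is independent of $(\zeta,\zeta')$. Let $v_0$ be its variance. Integrating it out, the conditional mean of $K_a(Y_a-a)[g(Y_a')-g(a)]$ equals
$$
\mathbb E_{\zeta,\zeta'}\int K_a(z)\,\Delta_ag\big(z+\sigma(a)(\zeta'-\zeta)\big)\,\mathsf n_{g(a)v_0}\big(a-\bar M+z-\sigma(a)\zeta\big)\,dz .
$$
We make three replacements. Their costs are measured in $L^1(\Omega)$, up to negligible terms.

First, replace the last factor by $\mathsf n_{g(a)v_0}(a-\bar M)$. The argument moves by $O(\eta^{1-\nu-\iota})$, while $v_0^{1/2}\asymp\eta^{1-2\nu}$. By Lemma 2.3(a), the cost is $O(\eta^{\nu-\iota}e(a))$. We are left with
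$$
\mathsf n_{g(a)v_0}(a-\bar M)\int\big(K_a*\mathsf n_{g(a)v'}\big)\,\Delta_ag\,dz,\qquad v'=\operatorname{Var}(\zeta'-\zeta).
$$

Second, replace $v'$ by $v(\rho,y)$. Their difference is $O(\eta^{4-2\iota}\tau_1^{-1/2})=O(\eta^{2+2\nu-2\iota})$. By the bound on $K_a''$, the cost is $O(\eta^{2\nu-2\iota}e(a))$.

Third, replace $\int_I\mathsf n_{g(a)v_0}(a-\bar M)\,dx$ by $\ell_k(a)$. We have $v_0=(\eta^2+V(\tau_2))(1+O(\eta^{2\nu}))$. By the two parts of Lemma 2.3, the cost is $O(\eta^{\gamma/4}e(a))$.

Each of the three costs has $L^2(J)$ norm $O(\eta^{s+\delta})$. $\square$

*Proof of Proposition 4.2.*

**The laws $\mathbf Q_\kappa$, $\kappa=1,2$.** The occupation density of $f$ is $\ell=g^{-\kappa/2}\mathsf L$. Here $\mathsf L(a)/2$ is the local time of the martingale $f$ at $a$ if $\kappa=2$, and that of the martingale $\Phi(f)$ at $\Phi(a)$ if $\kappa=1$. Almost surely, $\mathsf L$ is compactly supported and Hölder continuous of order $1/3$ [RY99, Chapter VI].

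For $\kappa=2$, Itô's formula gives
$$
\int F''\mathsf L\,da=4\big[F(f)\big]_{x_-}^{x_+}-4\int_IF'(f)\,df .
$$
The first term is at most $4\|F'\|\,|f(x_+)-f(x_-)|^{1/2}$. The stochastic integral has quadratic variation at most $\|F'\|^2\sup\mathsf L$. Hence $\int F''\mathsf L/\|F'\|$ is tight over Schwartz functions $F$. For $\kappa=1$ the same conclusion follows by applying Itô's formula to a primitive of $F'\circ\Psi$ along $\Phi(f)$.

Since $\int\vartheta=0$, Taylor expansion gives
$$
\vartheta_k*\ell=g^{-\kappa/2}\,\vartheta_k*\mathsf L-\frac{\kappa\beta_k}{2g}\,\ell+\mathsf r_k,\qquad|\mathsf r_k(a)|\preceq\int|\vartheta_k(z)|\,(|z|^{1/3}+|z|^\gamma)\,|\Delta_ag(z)|\,dz .
$$
Also $|\ell_k-\ell|\preceq\eta^{\min(\gamma,1/3)}$. By (4.2), both $\mathsf r_k$ and $\beta_k(\ell_k-\ell)$ have $L^2(J)$ norm $\preceq\eta^{s+\delta}$. The remaining part of $S_\kappa(c)$ is $\int F''\mathsf L$, with
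$$
F''=\sum_k\vartheta_k*(c_kg^{-\kappa/2}),\qquad\|F'\|^2\lesssim\sum_k4^{-k}\|c_k\|^2 .
$$
This proves tightness.

**The law $\mathbf P$.** Let $K_{a,\rho}=\vartheta_k*\mathsf n_{g(a)V(\rho)}$. The support of $\widehat\vartheta$ gives, for some $c_0>0$ and all $i,m$,
$$
|K_{a,\rho}^{(i)}(z)|\lesssim\eta^{-1-i}(1+|z|/\eta)^{-m}\exp(-c_04^k\rho^{1/2}).\tag{4.5}
$$
Apply Itô's formula to $K_{a,\rho}(M_\rho(x)-a)$ as $\rho$ decreases from $T$ to $0$. Then $\int c_k(a)\int_I\vartheta_k(u(T,x)-a)\,dx\,da$ is the sum of a negligible multiple of $\|c_k\|$, a martingale term $\mathcal M_k$, and
$$
\mathcal D_k=\frac12\int_0^T\!\!\int_{\mathbb T}p_\rho(y)^2\int_Jc_k(a)\int_IK_{a,\rho}''(M_\rho(x)-a)\big[g(u(T-\rho,x+y))-g(a)\big]\,dx\,da\,dy\,d\rho .
$$

By (4.5), the Cauchy–Schwarz inequality and Lemma 2.3(a),
$$
\Big\|\int c_k(a)K_{a,\rho}'(M_\rho(x)-a)\,da\Big\|_2\lesssim2^k\|c_k\|\exp(-c_04^k\rho^{1/2}/2).
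$$
Since $P_\rho$ is a contraction of $L^2$, Itô's isometry and Schur's test give
$$
\mathbb E\Big(\sum_k\mathcal M_k\Big)^2\lesssim\sum_{k,l}\frac{2^{k+l}\|c_k\|\,\|c_l\|}{(4^k+4^l)^2}\lesssim\sum_k4^{-k}\|c_k\|^2 .
$$

In $\mathcal D_k$, the region outside $\{\rho\le\eta^{4-\iota},\ |y|\le\eta^{2-\iota}\}$ is negligible. Inside it we apply Lemma 4.3 to $\eta^2\exp(c_04^k\rho^{1/2})K_{a,\rho}''$. The errors are integrated against a weight of bounded mass, because
$$
\int_0^T\|p_\rho\|^2\,\eta^{-2}\exp(-c_04^k\rho^{1/2})\,d\rho\lesssim1 .
$$
In the main term we may then, at negligible cost, replace $p$ by $\bar p$, replace $V$ by $\bar V(\rho)=\sqrt{\rho/2\pi}$, and integrate over all $\rho>0$ and $y\in\mathbb R$. Thus, up to $O(\eta^{s+\delta}\|c_k\|)$ in $L^1(\Omega)$, $\mathcal D_k$ equals $\int c_k(a)\ell_k(a)\int\mathcal K_a\,\Delta_ag\,dz\,da$, where
$$
\mathcal K_a=\frac12\int_0^\infty\!\!\int_{\mathbb R}\bar p_\rho(y)^2\;\vartheta_k''*\mathsf n_{g(a)(\bar V(\rho)+v(\rho,y))}\,dy\,d\rho .
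$$

By Plancherel's formula,
$$
\bar V(\rho)+v(\rho,y)=\frac1{2\pi}\int\frac{1-e^{-\rho\xi^2}\cos\xi y}{\xi^2}\,d\xi=\frac12\,\mathbb E|y+\sqrt{2\rho}\,\mathcal N|=\bar V(\rho)\,\Gamma(y/\sqrt\rho).
$$
With $y=\sqrt\rho\,z$ we have $\bar p_\rho(y)^2\,dy\,d\rho=\mathsf n_1(z)\,dz\,d\bar V$. Therefore
$$
\widehat{\mathcal K}_a(\xi)=-\frac{\xi^2}2\,\widehat\vartheta_k(\xi)\int\mathsf n_1(z)\int_0^\infty e^{-g(a)\xi^2\Gamma(z)\bar V/2}\,d\bar V\,dz=-\frac{\kappa_*}{2g(a)}\,\widehat\vartheta_k(\xi).
$$
The main term of $\mathcal D_k$ is thus $-\frac{\kappa_*}2\int c_k\beta_k\ell_k/g$, which cancels the second term of $S_{\kappa_*}(c)$. We conclude that $\mathbb E|S_{\kappa_*}(c)|\lesssim|c|_*$. $\square$

*Proof of Theorem 4.1.* Let $s_0$ be the supremum of those $s\le1$ for which $g$ is $H^s$ near $a_0$. By (A), $s_0\ge\gamma$. Choose $s\in[\gamma/2,s_0)$ with $s+\delta/2>s_0$, and a compact neighbourhood $J$ of $a_0$ to which Proposition 4.2 applies.

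Put $s_1=\min(1,s+\delta/2)$. Then $g$ is not $H^{s_1}$ on any neighbourhood of $a_0$. This is the hypothesis if $s_1=1$, and follows from the definition of $s_0$ otherwise. Moreover,
$$
|c|_*^2\lesssim\sum_k4^{-ks_1}\|c_k\|^2 .
$$

Let $J_n\subset J$ be intervals centred at $a_0$ and shrinking to it. Up to a smooth function,
$$
g=\sum_{k\ge n}\vartheta_k*(\beta_k\mathbf 1_{J_n})+\sum_{k\ge n}\vartheta_k*(\beta_k\mathbf 1_{J_n^c}),
$$
and the second sum is smooth inside $J_n$. So the first sum is not in $H^{s_1}$. We can therefore choose $n'$ such that
$$
\Sigma_n=\sum_{k=n}^{n'}4^{ks_1}\|\beta_k\mathbf 1_{J_n}\|^2\ge n .
$$
Take $c_k^{(n)}=4^{ks_1}\beta_k\mathbf 1_{J_n}/\Sigma_n$ for $n\le k\le n'$. Then $|c^{(n)}|_*\to0$, while the functions $c_k^{(n)}\beta_k$ are nonnegative with total mass one.

By Proposition 4.2, $S_{\kappa_*}(c^{(n)})\to0$ in $\mathbf P$-probability. Under $\mathbf Q_\kappa$ we have $S_\kappa(c^{(n)})\to0$, and $\ell_k\to\ell$ uniformly. Hence, in $\mathbf Q_\kappa$-probability,
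$$
S_{\kappa_*}(c^{(n)})\longrightarrow\frac{\kappa_*-\kappa}{2}\,\frac{\ell(a_0)}{g(a_0)} .
$$
Brownian local time at $a_0$ is positive immediately after the first visit to $a_0$. By (4.1), the limit is therefore nonzero $\mathbf Q_\kappa$-almost surely on $\mathsf C$. Passing to an almost surely convergent subsequence proves singularity.

To see that $\mathbf P(\mathsf C)>0$, let $x_0$ be the midpoint of $I$. Add the drift $n\sin2\pi(x-x_0)$ to the equation by an equivalent change of measure. Under the new measure, $u(T,x)$ is $cn\sin2\pi(x-x_0)$, with $c>0$, plus a term whose second moment is bounded uniformly in $n$. For large $n$, the event $u(T,x_-)<a_0<u(T,x_+)$ thus has positive probability. $\square$

*Proof of Theorem 2.1.* Theorem 3.1 shows that (1) implies (2) and (3). If (1) fails, compactness provides a level $a_0$ as in Theorem 4.1, and both (2) and (3) fail. $\square$

## 5. Space sampling and an example

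We return to general $\theta$ and $b$. Suppose that $\sigma$ is known and that $u(T,\cdot)$ is observed at $x_i=x_-+i|I|/m$, $0\le i\le m$. The analogue of the estimator of [CH20] is
$$
\widetilde\theta_m=\frac{|I|}{2\sum_{i=1}^m\big(\Phi(u(T,x_i))-\Phi(u(T,x_{i-1}))\big)^2}.
$$

**Corollary 5.1.** *Assume (A) and $\sigma\in H^1_{\rm loc}(\mathbb R)$. In the filtration generated by the profile on $I$, there are a Brownian motion $B$ and an adapted process $\mathsf R$, with $\int_I\mathsf R^2<\infty$ almost surely, such that*
$$
\Phi(u(T,x))=\Phi(u(T,x_-))+\frac{B(x)}{\sqrt{2\theta}}+\int_{x_-}^x\mathsf R(y)\,dy .
$$
*Moreover, $\widetilde\theta_m\to\theta$ almost surely, and $\sqrt m(\widetilde\theta_m-\theta)$ converges in law to a centred normal variable with variance $2\theta^2$.*

*Proof.* Every process whose law is absolutely continuous with respect to Wiener measure has such a representation [LS01, Chapter 7]. Under $\mathbf Q_1$, the denominator of $\widetilde\theta_m$ is $|I|/(m\theta)$ times a chi-square variable with $m$ degrees of freedom. This gives both limits under $\mathbf Q_1$. The central limit theorem holds stably, with a limit independent of the path [JP12, Chapter 5]. Both limits therefore persist under $\mathbf P\ll\mathbf Q_1$. $\square$

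**Example 5.2.** Let $0<\gamma<1$ and
$$
\sigma(a)^2=C+\sum_{k\ge1}2^{-k\gamma}\cos(2^ka),
$$
with $C$ large enough for (A) to hold. Here $\beta_k(a)=2^{-k\gamma}\cos(2^ka)$, so $\sigma$ is nowhere $H^1$. Every nonconstant path crosses a rational level. Theorem 4.1 therefore gives $\mathbf P\perp\mathbf Q_1$ and $\mathbf P\perp\mathbf Q_2$.

In this example *the profile is not a semimartingale*. To prove this, reduce again to $\theta=1$ and $b=0$, and suppose that $f=u(T,\cdot)$ is a semimartingale on $I$. By Lemma 2.2(c), $\Phi(f)$ has the quadratic variation of $Z(T,\cdot)$, so $d\langle f\rangle=\frac12g(f)\,dx$. Hence $f$ has an occupation density $\ell=\mathsf L/g$, with $\mathsf L$ càdlàg and compactly supported. By Itô's formula, $\int F''\mathsf L\to0$ in probability whenever $\|F'\|_\infty\to0$.

Take any compact interval $J$, and the test with the single component $c_k(a)=2^{k\gamma}\cos(2^ka)\mathbf 1_J(a)$. Repeat the first part of the proof of Proposition 4.2 with $\kappa=2$. Now $\|F'\|_\infty\lesssim2^{k(\gamma-1)}$, and the remainders tend to zero by continuity of translations in $L^1$. Thus $S_2(c)\to0$ as $k\to\infty$.

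On the other hand, $|c|_*\to0$ if $s<\gamma$ is close to $\gamma$, so Proposition 4.2 gives $S_{\kappa_*}(c)\to0$. The difference $S_2(c)-S_{\kappa_*}(c)$ converges to $\frac{2-\kappa_*}4\int_J\ell/g$. Hence $\int_J\ell=0$ for every $J$, which contradicts $\int\ell=|I|$.

## Appendix. Auxiliary technical results

### Proof of Lemma 2.2

By the Burkholder–Davis–Gundy inequality and (2.1), the square of the norm in (a) is at most
$$
C\int_{t_*}^t\!\!\int p_{\rho+t-s}(x-y)^2\,(\tau^{1/2}+|y-x|)^\gamma\,dy\,ds\lesssim\tau^{(1+\gamma)/2}.
$$
Part (b) follows from $\|\partial_xP_ru(t_*)\|_q\lesssim r^{-1/4}$ and $\|\partial_rP_ru(t_*)\|_q\lesssim r^{-3/4}$. These are consequences of (2.1), and they hold for $Z$ as well.

For (c), take two points $z,z'$ at small distance $d$, and put $\tau=d^{4/(2+\gamma)}$. Apply (a) and (b), with $t_*$ lying $\tau$ before the earlier point. This gives
$$
\|u(z')-u(z)-\sigma(u(z))(Z(z')-Z(z))\|_q\lesssim\tau^{(1+\gamma)/4}+d\,\tau^{-1/4}\lesssim d^{(1+\gamma)/(2+\gamma)}.
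$$
Since $\Phi'=1/\sigma$ is $\gamma$-Hölder, the increments of $\Phi(u)-Z$ obey the same bound. The exponent is at least $1/2+\gamma/6$, and Kolmogorov's criterion applies. $\square$

### Proof of Lemma 2.3

Fix $t$ and $x$, and put
$$
m(\eta)=\sup_{\eta'\ge\eta}\ \sup_a\ \frac1{\eta'}\,\mathbb E\,\omega\Big(\frac{M_0-a}{\eta'}\Big)\le\frac1\eta .
$$
Given $\mathscr F_{t-\rho}$, the variable $M_0-M_\rho$ has second moment $O(\rho^{1/2})$. Since $\omega(z+z')\ge\omega(z)\omega(z')$, conditioning and Chebyshev's inequality give
$$
\mathbb E\,\omega\Big(\frac{M_\rho-a}{\eta'}\Big)\lesssim\mathbb E\,\omega\Big(\frac{M_0-a}{\eta'}\Big)\qquad\text{for }\eta'\gtrsim\rho^{1/4}.\tag{A.1}
$$

Let $\eta\le1$ and $v_\rho=\eta^2+V(\rho)$. By Itô's formula, $\mathsf n_{g(a)\eta^2}(M_0-a)-\mathsf n_{g(a)v_\tau}(M_\tau-a)$ is a martingale increment plus
$$
\frac12\int_0^\tau\mathsf n_{g(a)v_\rho}''(M_\rho-a)\int p_\rho(x-y)^2\big[g(u(t-\rho,y))-g(a)\big]\,dy\,d\rho .
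$$
The bracket is at most $C|M_\rho-a|^\gamma+C|u(t-\rho,y)-M_\rho|^\gamma$. Moreover,
$$
\|u(t-\rho,y)-M_\rho\|_2\lesssim\rho^{1/4}+|x-y|^{1/2},
$$
by (2.1) if $\rho\le T/4$, and trivially otherwise. By Hölder's inequality and (A.1), the drift term has $L^1(\Omega)$ norm at most
$$
C\int_0^\tau v_\rho^{(\gamma-3)/2}\big(v_\rho^{1/2}m(\eta)\big)^{1-\gamma/2}\,dV(\rho)\lesssim m(\eta)^{1-\gamma/2}\,v_\tau^{\gamma/4}.\tag{A.2}
$$

Take $\tau=t$ and expectations. Then $\eta^{-1}\mathbb P(|M_0-a|\le\eta)\lesssim1+m(\eta)^{1-\gamma/2}$ for all $a$. Summing over translates of the interval, and using that $m$ is nonincreasing, we get $m(\eta)\lesssim1+m(\eta)^{1-\gamma/2}$. Hence $m$ is bounded. Part (a) follows from (A.1) with $\eta'=\eta+\rho^{1/4}$.

For (b), integrate the same Itô formula over $x\in I$. The drift is bounded by (A.2). By (a), the second moment of the martingale part is at most
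$$
C\int_0^\tau\!\!\int_I\mathbb E\,\mathsf n_{g(a)v_\rho}'(M_\rho(x)-a)^2\,dx\,d\rho\lesssim\int_0^\tau v_\rho^{-3/2}\,d\rho\lesssim\tau^{1/4}.\qquad\square
$$

### Proof of Lemma 2.4

Since $F(z)^2\lesssim\eta^{-1}\int_{|a-z|\le\eta}F(a)^2\,da$, it suffices to show that
$$
\mathbb E[\mathbf 1_{\mathcal A}\,\Xi_\varepsilon^q]\lesssim\eta,\qquad\mathcal A=\{|u(t,x)-a|\le\eta\},\quad q\ge4 .
$$

Let $\rho_{-1}=0$ and $\rho_i=\min(16^i\eta^4,t)$. Fix $y$ and put $d=|x-y|$. The increment $u(t,y)-u(t,x)$ is a deterministic term of size $O(d)$ plus the stochastic integrals $\zeta_i$ over the intervals $[t-\rho_i,t-\rho_{i-1}]$, $i\ge0$.

Condition on $\mathscr F_{t-\rho_i}$. Because $\sigma$ is bounded, every conditional $L^p$ norm of $\zeta_i$ is $O(d^{1/2})$ for $i=0$, and $O(d/(2^i\eta))$ for $i\ge1$. Those of $M_0-M_{\rho_i}$ are $O(2^i\eta)$. Furthermore,
$$
\mathbf 1_{\mathcal A}\lesssim\omega\Big(\frac{M_{\rho_i}-a}{2^i\eta}\Big)\Big(1+\frac{|M_0-M_{\rho_i}|}{2^i\eta}\Big)^2 .
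$$
The first factor is $\mathscr F_{t-\rho_i}$-measurable, with mean $O(2^i\eta)$ by Lemma 2.3(a). Summing over $i$, we obtain
$$
\big\|\mathbf 1_{\mathcal A}\,(u(t,y)-u(t,x))\big\|_q\lesssim\eta^{1/q}\Big(d^{1/2}+\frac d\eta\sum_{i\ge0}2^{i/q-i}\Big)\lesssim\eta^{1/q}\Big(d^{1/2}+\frac d\eta\Big).
$$
For $d=\varepsilon^{1/2}|z|$, the last bracket is at most $\varepsilon^{1/4}(|z|^{1/2}+|z|)$. Minkowski's inequality in the definition of $\Xi_\varepsilon$ completes the proof. $\square$
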